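# How Much Imprecision Plants a Dempster-Shafer Network in Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek [1] proposed to learn causal structure from set-valued data through the conditional independences of a belief function, allowing conditionals to carry negative mass. We determine how little imprecision suffices to control the outcome. Let $P$ be a strictly positive distribution, and split every value of every variable into $k$ equally likely subvalues. Suppose that a dag $D$ implies no *marginal* independence which $P$ lacks. Then a fraction $O(k^{-1/2})$ of the records can be replaced by rectangles containing them so that the independences of the resulting belief function are exactly the d-separations of $D$. The condition on marginal independences is necessary.

If arbitrary focal sets are allowed and $D$ is incomplete with one root, the fraction needed is $\Theta(k^{-s/2})$, where $s$ is the size of a smallest d-separating set. This holds for almost every $P$ on variables with at least three values. All constants depend on $P$ and $D$. The effect cannot occur with non-negative conditionals.

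**Keywords:** Dempster-Shafer belief network; set-valued data; d-separation; pseudo-belief function; total variation.

## 1 Introduction

Probabilistic structure learning has a useful kind of stability. A small change in a population may create a weak dependence, but it cannot remove a strong one, however many values the variables have.

Kłopotek [1] carried structure learning over to Dempster-Shafer (DS) theory. In his setting a record is a set of configurations, and the frequencies of records form a mass function. His Principle III asks for a dag whose d-separations coincide with the independences of this mass function. His Principles I and II recover all such dags, which he then interprets causally. We ask how far that interpretation can be taken.

**Example.** Let $X_1,X_3\in\{1,2,3\}$, with probability $18/60$ for each equal pair and $1/60$ for each unequal pair. Let $X_2$ be independent of them and uniform on the plane $\mathbb F_q^2$, where $q\ge19$ is prime. Assign six different slopes to the six unequal pairs. In a record with $X_1\ne X_3$, replace $X_2$, with probability $17/(q-1)$, by the line through it with the assigned slope.

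Every record still contains the truth, and only a fraction $1.7/(q-1)$ is imprecise. Among the records whose second entry contains a given point, $(X_1,X_3)$ is uniform. Among those whose second entry contains two given points, $(X_1,X_3)$ is constant. By Lemma 1 below, $X_1$ and $X_3$ are therefore DS-independent given $X_2$. Principle I deletes the only true edge.

We show that whole networks can be planted in this way, and that the square root of the frame size seen in the example is optimal.

Section 2 gives the definitions and Section 3 discusses earlier work. Section 4 proves the lower bound. Section 5 matches it for dags with one root. Section 6 treats arbitrary dags with rectangular records. Section 7 describes two situations with different behaviour, and Section 8 concludes.

## 2 Formal Definitions

The nodes of a dag $D$ are $V=\{1,\dots,n\}$ in topological order, and $\pi(i)$ is the set of parents of $i$. A *root* has no parents. Every node counts as its own ancestor.

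Node $i$ has a finite frame $\Xi_i$. We put $\Xi_S=\prod_{i\in S}\Xi_i$, so that $\Xi_\emptyset$ is a single point. Superscripts denote projections, and $JK$ means $J\cup K$. The sets $J,K,L$ are always disjoint, with $J,K\ne\emptyset$.

A belief function $Bel$ is given by a random non-empty set $R\subseteq\Xi_V$. Its masses and marginal commonalities are
$$m(A)=\Pr(R=A),\qquad Q^S(F)=\Pr(F\subseteq R^S)\quad(\emptyset\ne F\subseteq\Xi_S).$$
It is *rectangular* if every focal set has the form $A_1\times\dots\times A_n$. This is the case of composite measurement in [1].

A conditional in the sense of [1] is any solution of $Bel^{SL}=Bel^L\oplus Bel^{SL|L}$, possibly with negative masses. Dempster's rule $\oplus$ multiplies commonalities up to a constant. The independence of [1] therefore takes the following form.

**Definition 1.** $I(J,K|L)$ holds if there is a constant $\gamma>0$ such that, for all non-empty $F\subseteq\Xi_{JKL}$,
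$$Q^{JKL}(F)\,Q^L(F^L)=\gamma\,Q^{JL}(F^{JL})\,Q^{KL}(F^{KL}).\tag{1}$$
$Bel$ is *Markov* for $D$ if $I(J,K|L)$ holds whenever $L$ d-separates $J$ from $K$. If it holds in no other case, then $D$ *represents* $Bel$, as Principle III demands.

For $w\in R^L$, let $R_w\subseteq\Xi_J\times\Xi_K$ be the fibre of $R^{JKL}$ above $w$.

**Lemma 1.** *$I(J,K|L)$ holds if and only if the following is true for every non-empty $C\subseteq\Xi_L$ with $Q^L(C)>0$. Given $C\subseteq R^L$, we have $R_w=R_w^J\times R_w^K$ for all $w\in C$, and the families $(R^J_w)_{w\in C}$ and $(R^K_w)_{w\in C}$ are independent. In that case $\gamma=1$.*

*Proof.* If $Q^L(F^L)=0$, both sides of (1) vanish. Otherwise put $C=F^L$, condition on $C\subseteq R^L$, and let $\tilde R$ be an independent copy of the conditioned set. After division by $Q^L(C)^2$, equation (1) reads
$$\Pr(F_w\subseteq R_w\ \forall w\in C)=\gamma\Pr(F_w\subseteq R_w^J\times\tilde R_w^K\ \forall w\in C).$$
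Here $(F_w)_{w\in C}$ is an arbitrary family of non-empty sets. By Möbius inversion, these equations say that the law of $(R_w)_w$ is $\gamma$ times the law of $(R^J_w\times\tilde R^K_w)_w$. This forces $\gamma=1$ and is equivalent to the stated condition. ∎

A Markov $Bel$ is a DS belief network in the sense of [1], for every choice of conditionals. Indeed, with $[i]=\{1,\dots,i\}$, equation (1) gives
$$Q^{[i]}\,Q^{\pi(i)}=Q^{[i-1]}\,Q^{\{i\}\cup\pi(i)},\tag{2}$$
and $Q^{[i]}=Q^{[i-1]}=0$ wherever $Q^{\pi(i)}=0$.

**Definition 2.** For a probability $p$ on $\Xi_V$, put
$$d(Bel,p)=1-\sum_z\min\{m(\{z\}),p(z)\},\qquad \rho(p,D)=\inf_{Bel\text{ Markov for }D}d(Bel,p).$$
$Bel$ is an *$\varepsilon$-blurring* of $p$ if $\Pr(|R|>1)\le\varepsilon$ and a uniformly chosen element of $R$ has law $p$.

The quantity $d$ is a total variation distance. It is the least value of $\Pr(R\ne\{\xi\})$ over couplings of $R$ with $\xi\sim p$.

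A blurring has pignistic transform [2] exactly $p$. It can be produced by drawing a true configuration $\xi\sim p$ and reporting a set containing $\xi$, which equals $\{\xi\}$ with probability at least $1-\varepsilon$. Hence $d(Bel,p)\le\varepsilon$. Our constructions are blurrings, while our lower bounds apply to all belief functions.

**Definition 3.** Let $P$ be a probability on $Y=\prod_iY_i$, where each $Y_i$ is finite with $|Y_i|\ge2$. Its *$k$-fold refinement* is the probability $P^{(k)}(y,x)=P(y)k^{-n}$ on the frames $\Xi_i=Y_i\times\mathbb Z_k$. We call $y_i$ the *label* and $x_i$ the *digit*. The matrices $P_{JKL}(\cdot,\cdot,y_L)$ are the *slices* of $P$ for $(J,K|L)$.

$P$ and $P^{(k)}$ have the same probabilistic independences. We say that a probability *obeys the marginal independences of $D$* if it makes $J$ and $K$ independent whenever they have no common ancestor, that is, whenever $\emptyset$ d-separates them.

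Asymptotic notation refers to $k\to\infty$ with $P$ and $D$ fixed.

We use two standard facts about Bayesian networks. First, d-separation implies conditional independence [3]. Second, for any dag and any state spaces of size at least two, almost all conditional probability tables give a *faithful* law, one with no other independences [4]. From now on, $\nu$ is a fixed strictly positive law on $Y$ that factorizes along $D$ and is faithful to it.

## 3 Conditional Independence and Its Stability in the Literature

### 3.1 Belief functions

Equation (1) is the independence studied by Shenoy [5] and by Ben Yaghlane, Smets and Mellouli [6]. Vejnarová [7] compares it with an alternative notion. Matuszewski and Kłopotek [8] test it within the subpopulations $C\subseteq R^L$, which is Lemma 1 for rectangular records. They also give an independence admitting no factorization into proper belief functions. Networks with non-negative conditionals are treated by Jiroušek, Kratochvíl and Shenoy [9].

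These works concern exact properties on a given frame. We know of no earlier determination of which probabilities can be approximated by DS networks as the frames grow, or at what rate.

### 3.2 Probabilities

Lauritzen [10] proved that conditional independence survives limits in total variation. Shah and Peters [11] proved that it is nevertheless hard to test, by hiding information in the low-order digits of the conditioning variable. We also use such digits. Our conclusion is different in kind: it holds in total variation, so it concerns the population and persists with unlimited data.

### 3.3 Signed models

Al-Safi and Short [12] showed that signed hidden variables reproduce all non-signalling correlations. Becsi and Hoban [13] conjectured an extension to networks, and used tensor networks to prove it for tree-structured correlation scenarios. Section 6 needs the corresponding statement for arbitrarily overlapping sources as a tool, so we include a proof (Lemma 3). The reduction to sources shared by two nodes is theirs.

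## 4 A Lower Bound on Imprecision

Let $\|\cdot\|$ be the sum of the absolute values of the entries of an array. Let $\delta_r(G)$ be the distance, in this norm, from a matrix $G$ to the matrices of rank at most $r$.

Fix $J,K,L$, a probability $p$ on $\Xi_V$, and arbitrary maps $\varphi$ on $\Xi_J$ and $\psi$ on $\Xi_K$. For $\xi\sim p$ and $z\in\Xi_L$, define
$$p_z(a,b)=\Pr\big(\varphi(\xi_J)=a,\ \psi(\xi_K)=b,\ \xi_L=z\big),\qquad\Delta_r=\sum_z\delta_r(p_z).$$

**Theorem 1.** *Every belief function satisfying $I(J,K|L)$ has*
$$d(Bel,p)\ \ge\ \max\left\{\frac{\Delta_1}{2+|\Xi_L|},\ \frac{\Delta_2}{2+\sqrt{2|\Xi_L|}}\right\}.$$

*Proof.* Put $\eta=d(Bel,p)$ and $\varepsilon=\Pr(|R^L|\ge2)$, so that $\varepsilon\le\eta$. Order $\Xi_J$ and $\Xi_K$ arbitrarily. For $z\in A\subseteq\Xi_L$, define the matrices
$$G^z_A(a,b)=\Pr\big(R^L=A,\ \varphi(\min R_z^J)=a,\ \psi(\min R_z^K)=b\big),\qquad U_z=\sum_{A\ni z,\ |A|\ge2}G^z_A.$$
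Note that $\|G_A^z\|=\Pr(R^L=A)$. By Lemma 1,
$$\operatorname{rank}\sum_{A\supseteq C}G^z_A\le1\qquad\text{whenever }z\in C.\tag{3}$$

For matrices $G,G'$, define the bilinear expression
$$(G\wedge G')(a,a',b,b')=G(a,b)G'(a',b')-G(a,b')G'(a',b).$$
Then $\|G\wedge G'\|\le2\|G\|\|G'\|$, and $G\wedge G=0$ if $G$ has rank at most one.

Fix $z$. For $B\ni z$, let $Z_B$ be the sum of $G^z_A\wedge G^z_{A'}$ over the ordered pairs with $A\cap A'=B$ and $|A|,|A'|\ge2$. If $z\in C$ and $|C|\ge2$, then (3) gives
$$\sum_{B\supseteq C}Z_B=\Big(\sum_{A\supseteq C}G_A^z\Big)\wedge\Big(\sum_{A\supseteq C}G_A^z\Big)=0.$$
Downward induction on $|B|$ yields $Z_B=0$ for $|B|\ge2$. Hence $U_z\wedge U_z=\sum_BZ_B=Z_{\{z\}}$. A pair $(A,A')$ contributes to $Z_{\{z\}}$ for at most one $z$, so
$$\sum_z\|U_z\wedge U_z\|\le2\varepsilon^2.\tag{4}$$

Let $U\ne0$ be a non-negative matrix with row sums $r_a$ and column sums $c_b$. Summing $U\wedge U$ over $a',b'$ gives $\|U\|\,U(a,b)-r_ac_b$. Therefore $\delta_1(U)\le\|U\wedge U\|/\|U\|$. Also $\delta_1(U)\le\|U\|$, so $\delta_1(U)^2\le\|U\wedge U\|$. By (4) and the Cauchy-Schwarz inequality,
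$$\sum_z\delta_1(U_z)\le\varepsilon\sqrt{2|\Xi_L|}.$$

By (3), the matrix $G^z_{\{z\}}+U_z$ has rank at most one. Thus
$$\delta_2(G^z_{\{z\}})\le\delta_1(U_z),\qquad\delta_1(G^z_{\{z\}})\le\|U_z\|\le\varepsilon.$$
An optimal coupling of $R$ and $\xi$ shows that $\sum_z\|G^z_{\{z\}}-p_z\|\le2\eta$. Since $\delta_r$ is 1-Lipschitz, we obtain $\Delta_2\le2\eta+\eta\sqrt{2|\Xi_L|}$ and $\Delta_1\le2\eta+\eta|\Xi_L|$. ∎

Now take $p=P^{(k)}$ and let $\varphi,\psi$ return the labels. Then $\Delta_r$ is the sum of $\delta_r$ over the slices of $P$, which does not depend on $k$. This gives the following.

**Corollary 1.** *Let $L$ d-separate $J$ from $K$ in $D$.*

1. *If some slice has rank at least two, then $\rho(P^{(k)},D)=\Omega(k^{-|L|})$. For $L=\emptyset$ this bound is a positive constant.*
2. *If some slice has rank at least three, then $\rho(P^{(k)},D)=\Omega(k^{-|L|/2})$.*

## 5 Construction for Dags with One Root

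To handle every large $k$, we replace the slopes of the example by steps of arithmetic progressions.

**Lemma 2.** *Let $N,H\ge1$ be integers with $6NH^2\le k$, and put $g_t=2NH+t$ for $1\le t\le N$. Suppose that $g_ta\equiv g_{t'}a'\pmod k$ for integers $|a|,|a'|<H$. Then $a=a'$, and $t=t'$ unless $a=0$.*

*Proof.* Both sides have absolute value below $3NH^2$, so they are equal as integers. Thus $2NH(a-a')=t'a'-ta$. The right side has absolute value below $2NH$. Hence $a=a'$ and $(t-t')a=0$. ∎

Let $D$ have exactly one root and at least one pair of non-adjacent nodes. Let $s$ be the least size of a set that d-separates two nodes. All nodes have a common ancestor, so $s\ge1$.

**Theorem 2.** *Let $D$ be as above and let $P$ be strictly positive. For all large $k$, there is an $O(k^{-s/2})$-blurring of $P^{(k)}$ represented by $D$.*

*If some d-separation with $|L|=s$ has a slice of rank at least three, then*
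$$\rho(P^{(k)},D)=\Theta(k^{-s/2}).$$
*When all $|Y_i|\ge3$, this rank condition holds for almost every $P$.*

*Proof.* The lower bound is Corollary 1. The rank condition can fail only on the zero set of a $3\times3$ minor. It remains to construct the blurring. We use polynomial evaluation, as in Reed-Solomon codes.

*The focal sets.* Put $N=|Y|$ and $H=Msn^{s-1}$, where $M$ is the largest integer with $6NH^2\le k$. Thus $M=\Theta(\sqrt k)$. Index the steps of Lemma 2 by $y\in Y$.

Let $\mathcal F$ be the set of the $b=M^s$ polynomials of degree below $s$ with coefficients in $\{0,\dots,M-1\}$. For $f,f'\in\mathcal F$ and $i\in V$, we have $|f(i)-f'(i)|<H$. Define
$$B(y,x)=\big\{\big(y,\,(x_i+g_yf(i))_{i\in V}\big):f\in\mathcal F\big\},\qquad x\in\mathbb Z_k^n.$$
By Lemma 2, the size $b_S$ of $B(y,x)^S$ is the number of distinct vectors $(f(i))_{i\in S}$. Hence $b_S\ge M$ for $S\ne\emptyset$, and $b_S=b$ for $|S|\ge s$.

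*The masses.* Let $T_0=\max_yP(y)/\nu(y)$. Take $T\in[T_0,T_0+1]$ and put $h=T\nu-P\ge0$. For every $(y,x)$, assign mass
$$k^{-n}\Big(P(y)-\frac{h(y)}{b-1}\Big)\ \text{ to }\{(y,x)\},\qquad k^{-n}\frac{h(y)}{b-1}\ \text{ to }B(y,x).$$
These masses are non-negative for large $k$. Each focal set has a single label vector, the labels have law $P$, and the masses are invariant under translation of the digits. So this is a blurring of $P^{(k)}$, with imprecise mass $(T-1)/(b-1)=O(k^{-s/2})$.

For $S\ne\emptyset$ and a point $z\in\Xi_S$ with labels $y_S$, counting translates gives
$$Q^S(\{z\})=k^{-|S|}\big((1-\theta_S)P_S(y_S)+\theta_ST\nu_S(y_S)\big),\qquad\theta_S=\frac{b_S-1}{b-1}>0.\tag{5}$$
Here $\theta_S=1$ if $|S|\ge s$.

*Every d-separation holds.* Let $L$ d-separate $J$ from $K$, so that $|L|\ge s$. Every focal set projects injectively to $\Xi_L$, so the fibres in Lemma 1 are single points. Condition on $C\subseteq R^L$.

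If $C$ is one point, (5) shows that the fibre has law $k^{-|J|-|K|}\nu(y_J,y_K\mid y_L)$. This is a product law.

Suppose $|C|\ge2$. Then $R=B(y,x)$ for some $(y,x)$. Two points of $C$ differ in some digit by $g_ya$ with $0<|a|<H$, so $C$ determines $y$ by Lemma 2. The conditioning event involves $x$ only through $x_L$.

For $w\in C$, let $f_w\in\mathcal F$ be the polynomial producing $w$. It is a function of $x_L$. Fix $w_0\in C$. By Lemma 2, the digits of $w$ and $w_0$ determine the integers $(f_w-f_{w_0})(i)$ for $i\in L$. Since $|L|\ge s$, they determine the polynomial $f_w-f_{w_0}$.

All fibres over $C$ are therefore non-random translates of the fibre over $w_0$. That fibre has fixed labels and independent uniform digits. Lemma 1 now gives $I(J,K|L)$.

*No other independence holds.* Suppose $L$ does not d-separate $J$ from $K$. By faithfulness, some slice of $\nu$ has a non-zero $2\times2$ minor. The corresponding minor of (5), with $S=JKL$ and all digits zero, is a polynomial in $T$ with non-zero leading coefficient. Equation (1) would force it to vanish. For each $k$, we choose $T$ outside the finitely many roots of these polynomials. ∎

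## 6 Construction for Arbitrary Dags

The construction above makes all variables imprecise together. This would destroy the independence of two roots, and the focal sets are not rectangles. We now remove both restrictions.

**Theorem 3.** *Let $D$ be any dag, and let $P$ be strictly positive and obey the marginal independences of $D$. For all large $k$, there is a rectangular $O(k^{-1/2})$-blurring of $P^{(k)}$ represented by $D$.*

We first generate $P$ by passing messages with signed weights along $D$. We then modify each node separately, in a way that keeps all joint masses non-negative.

### 6.1 Signed sources

Let $\mathrm{ro}(i)$ be the set of roots that are ancestors of $i$.

**Lemma 3.** *If $P$ obeys the marginal independences of $D$, then*
$$P(y)=\sum_\lambda\ \prod_{r\text{ a root}}\sigma_r(\lambda_r)\prod_{i\in V}\tau_i(y_i\mid\lambda_{\mathrm{ro}(i)}).\tag{6}$$
*Here each $\lambda_r$ ranges over a finite set $\Lambda_r$, and $\sigma_r(\cdot)$ and $\tau_i(\cdot\mid\lambda_{\mathrm{ro}(i)})$ are real functions summing to one.*

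*Proof.* Let $\Gamma$ be the graph joining distinct nodes that have a common ancestor. Let $\kappa_B(y_B)$ be the joint cumulant under $P$ of the indicators of the values $y_i$, $i\in B$. We use three standard properties of cumulants [14]:

- $P(y)$ is the sum, over all partitions of $V$, of $\prod_B\kappa_B(y_B)$, where $B$ runs over the blocks.
- Cumulants are multilinear.
- A cumulant vanishes if its arguments split into two independent non-empty groups.

Hence $\kappa_B=0$ unless $B$ is connected in $\Gamma$. For $|B|\ge2$, the array $\kappa_B$ sums to zero in each coordinate, since the indicators of one variable add up to a constant. We can therefore write
$$\kappa_B(y_B)=\sum_{a:\,B(a)=B}\ \prod_{i\in B}\zeta_{a,i}(y_i)\qquad(|B|\ge2).$$
Here $a$ ranges over a finite set $\mathcal A$ not containing $0$, each $B(a)$ is connected with at least two nodes, and each $\zeta_{a,i}$ sums to zero.

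In $\mathbb R^{\mathcal A\cup\{0\}}$, use the basis $e_0=\mathbf 1_{\{0\}}$ and $e_a=\mathbf 1_{\{a\}}-\mathbf 1_{\{0\}}$. Give every edge of $\Gamma$ a pair of variables, one for each endpoint, with signed law $\sum_{a\in\mathcal A\cup\{0\}}e_a\otimes e_a$. Its total weight is one. Assign the pair to a root that is an ancestor of both endpoints. Let $\lambda_r$ collect the pairs assigned to $r$, and let $\sigma_r$ be the product of their laws.

Node $i$ reads its own variable on each incident edge. We define $\tau_i$ as a linear map into $\mathbb R^{Y_i}$ by its values on tensor products of basis vectors, one vector per incident edge:

- If all indices are $0$, the value is $P_i$.
- If $i\in B(a)$, the incident edges inside $B(a)$ have index $a$, and the other incident edges have index $0$, the value is $\zeta_{a,i}$. We then say that $i$ *uses* $a$.
- Otherwise the value is $0$.

This map preserves the sum of entries on a basis, and hence everywhere. So $\tau_i(\cdot\mid\lambda_{\mathrm{ro}(i)})$, the image of a point mass, sums to one.

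Expand the right side of (6) as a sum over assignments of indices to the edges of $\Gamma$. In a non-zero term, if $i$ uses $a$, so does every neighbour of $i$ in $B(a)$. By connectedness, all of $B(a)$ does. The terms that can be non-zero thus correspond to the subsets of $\mathcal A$ with pairwise disjoint blocks $B(a)$. Each uncovered node contributes $P_i=\kappa_{\{i\}}$. The total is the cumulant expansion of $P$. ∎

### 6.2 Tables

Let every edge $i\to j$ of $D$ carry a message from $(\Lambda_{\mathrm{ro}(i)}\cup\{\dagger\})\times Y_i$, where $\Lambda_{\mathrm{ro}(i)}=\prod_{r\in\mathrm{ro}(i)}\Lambda_r$ and $\dagger$ is a new symbol.

A *table* at node $i$ is a real function $v(\mathrm{out}\mid\mathrm{in})$ of its outgoing and incoming messages. Given one table at each node, put
$$\Phi(v_1,\dots,v_n)=\sum_{\text{all messages}}\ \prod_iv_i.$$
This is a multilinear form.

A table is *normalized* if its sum over $\mathrm{out}$ is one for every $\mathrm{in}$. If all tables are normalized, summing in reverse topological order gives $\Phi=1$.

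A table is *simple* if it has the form $f(\mathrm{in})\prod_ja_j(\mathrm{out}_j)$, where $j$ runs over the children, $f$ is real, and each $a_j$ is a real function summing to one. Real multiples of simple tables are simple.

**Lemma 4.** *Let $E$ be a simple table and $W$ any table at the same node, and let $\mathcal N$ be a neighbourhood of $E$. For all large $T$, there are finitely many tables $h_t$, each a non-negative multiple of a simple table in $\mathcal N$, such that $W+\sum_th_t=TE$.*

*Proof.* Write $E=f\prod_ja_j$. Consider the tables
$$(f\pm\delta e)\prod_j(a_j\pm\delta e_j).$$
Here $e$ runs through a basis of the functions of $\mathrm{in}$, each $e_j$ runs through a basis of the zero-sum functions of $\mathrm{out}_j$, and all combinations of signs are taken. Call these tables $E_1,\dots,E_N$.

They are simple, and they lie in $\mathcal N$ for small $\delta>0$. Their average is $E$. They span all tables, because the choices in each factor span that factor. Write $-W=\sum_tc_tE_t$ and take $h_t=(c_t+T/N)E_t$. ∎

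We now define particular tables, treating the two components of the messages separately. To *send* a value means to multiply by the indicator that all outgoing messages have this value in the component concerned.

*First component.* For $y\in Y_i$, define $\omega_{i,y}$ as follows.

- At a root $r$, it is the sum over $\lambda\in\Lambda_r$ of the tables that send $\lambda$ with weight $\sigma_r(\lambda)\tau_r(y\mid\lambda)$.
- At any other node, suppose the incoming messages are restrictions of one $\lambda\in\Lambda_{\mathrm{ro}(i)}$, which is then unique. The table sends $\lambda$ with weight $\tau_i(y\mid\lambda)$.
- For all other inputs, including those containing $\dagger$, it sends $\dagger$ with weight $1/|Y_i|$.

Let $\chi_i$ send $\dagger$ with weight one, whatever the input. Both $\chi_i$ and $\sum_y\omega_{i,y}$ are normalized.

*Second component.* Let $\beta_{i,y}$ send $y$ with weight $\nu(y\mid y_{\pi(i)})$, where $y_{\pi(i)}$ is the input. The table $\beta_i=\sum_y\beta_{i,y}$ is normalized.

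Combining the components, put
$$W_{i,y}=\omega_{i,y}\otimes\beta_i,\qquad E_{i,y}=\chi_i\otimes\beta_{i,y},\qquad u_i=\sum_yW_{i,y}.$$
Then $E_{i,y}$ is simple and $u_i$ is normalized.

Let $S\subseteq V$, and let $O$ be the set of nodes with no ancestor in $S$. For every $y\in Y$,
$$\Phi\big(E_{i,y_i}\ (i\in S);\ W_{i,y_i}\ (i\notin S)\big)=\nu_S(y_S)\,P_O(y_O)\prod_{i\notin O\cup S}\frac1{|Y_i|}\ >0.\tag{7}$$
Indeed, the second component contributes $\nu_S(y_S)$. In the first component, every node outside $O\cup S$ receives a $\dagger$. The nodes of $O$ receive the values of their roots, and they contribute the marginal of (6) on $O$. In particular, (7) equals $P(y)$ when $S=\emptyset$.

### 6.3 Proof of Theorem 3

There are finitely many inequalities (7). By continuity, we can fix neighbourhoods of all the tables $W_{i,y}$ and $E_{i,y}$ such that $\Phi>0$ whenever each argument lies in one of the neighbourhoods at its node.

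Apply Lemma 4 with these neighbourhoods. Taking a common $T$ and padding with zero tables, we obtain
$$W_{i,y}+\sum_{t=1}^Nh_{i,y,t}=TE_{i,y}.\tag{8}$$
Nothing so far depends on $k$.

*The masses.* Let $M$ be the largest integer with $6NM^2\le k$, and take the steps $g_t$ of Lemma 2 with $H=M$. For $y\in Y_i$, $x\in\mathbb Z_k$ and $1\le t\le N$, attach tables to subsets of $\Xi_i$ by
$$v_i(\{(y,x)\})=\frac1k\Big(W_{i,y}-\frac1{M-1}\sum_th_{i,y,t}\Big),$$
$$v_i\big(\{y\}\times\{x+g_ta:0\le a<M\}\big)=\frac{h_{i,y,t}}{k(M-1)}.$$
Should two listed sets coincide, their tables are added. All other sets receive the zero table. Define
$$m(A_1\times\dots\times A_n)=\Phi\big(v_1(A_1),\dots,v_n(A_n)\big).$$

For large $k$, every $v_i(A)$ is a non-negative multiple of a table in one of the chosen neighbourhoods. Hence $m\ge0$.

The tables of the sets with label $y$ add up to $W_{i,y}$. By (7), the labels therefore have law $P$, and the total mass is one. The masses are invariant under translation of the digits. The total mass of the rectangles with $|A_i|>1$ is
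$$\frac1{M-1}\,\Phi\Big(u_1,\dots,\sum_{y,t}h_{i,y,t},\dots,u_n\Big)=O(k^{-1/2}).$$
So $m$ is a rectangular $O(k^{-1/2})$-blurring of $P^{(k)}$.

*The commonalities.* For non-empty $C\subseteq\Xi_i$, put $q_i(C)=\sum_{A\supseteq C}v_i(A)$. Multilinearity gives
$$Q^S\Big(\prod_{i\in S}C_i\Big)=\Phi\big(q_i(C_i)\ (i\in S);\ u_i\ (i\notin S)\big).\tag{9}$$
A point lies in $M$ translates of each progression. By (8),
$$q_i(\{(y,x)\})=\frac1k\Big(W_{i,y}+\sum_th_{i,y,t}\Big)=\frac TkE_{i,y}.\tag{10}$$
If $|C|\ge2$, Lemma 2 shows that all listed sets containing $C$ have the same $y$ and $t$. Then $q_i(C)$ is zero or a multiple of a single $h_{i,y,t}$. Thus **every $q_i(C)$ is simple**.

*Every d-separation holds.* Put $\tilde q_i(C)=(-1)^{|C|+1}q_i(C)$. Inclusion-exclusion gives
$$\sum_{C\ne\emptyset}\tilde q_i(C)=\sum_Av_i(A)=u_i.$$
Write $\tilde q_i(C)=f_{i,C}\prod_ja_{ij,C}$ in simple form. Since $u_i$ is normalized, $\sum_Cf_{i,C}\equiv1$. Hence the real kernels
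$$\mu_i(C_i\mid C_{\pi(i)})=\sum_{\mathrm{in}}f_{i,C_i}(\mathrm{in})\prod_{j\in\pi(i)}a_{ji,C_j}(\mathrm{in}_j)$$
sum to one over $C_i$. Their product is
$$\mu(C_1,\dots,C_n)=\Phi\big(\tilde q_1(C_1),\dots,\tilde q_n(C_n)\big).$$
By (9), the marginals of $\mu$ are
$$\mu_S(C_S)=Q^S\Big(\prod_{i\in S}C_i\Big)\prod_{i\in S}(-1)^{|C_i|+1}.$$

Let $L$ d-separate $J$ from $K$. The equation $\mu_{JKL}\,\mu_L=\mu_{JL}\,\mu_{KL}$ is polynomial in the entries of the kernels. By [3], it holds for non-negative kernels. These contain an open subset of the affine space of real kernels with unit sums, so the equation holds for our kernels too.

The signs on its two sides agree, which gives (1) for rectangles $F$. For a rectangular belief function, $Q^S(F)=Q^S(\prod_iF^{\{i\}})$. Hence (1) holds for all $F$.

*No other independence holds.* Insert (10) into (9). In the first component all tables are normalized. For a point $z$ with labels $y_S$, we therefore get
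$$Q^S(\{z\})=(T/k)^{|S|}\,\nu_S(y_S).$$
So $I(J,K|L)$ implies the same independence in $\nu$. By faithfulness, it is a d-separation. ∎

The exponent $1/2$ cannot be improved for any dag in which a single node d-separates two nodes $i,j$ that have a common ancestor. Let $P_{\{i,j\}}$ be positive of rank three, and let the other variables be independent and uniform. This $P$ obeys the marginal independences of $D$, and Corollary 1 applies.

### 6.4 Consequences for causal discovery

**Corollary 2.** *Let $P$ be a strictly positive Bayesian network faithful to a dag $G$, and let $D$ be a dag on the same nodes.*

1. *Suppose every pair of nodes with a common ancestor in $G$ also has one in $D$. Then, for all large $k$, $D$ represents a rectangular $O(k^{-1/2})$-blurring of $P^{(k)}$.*
2. *Otherwise $\rho(P^{(k)},D)$ is bounded away from zero.*

*Proof.* By faithfulness, the condition in part 1 holds exactly when $P$ obeys the marginal independences of $D$. Apply Theorem 3 and Corollary 1. ∎

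Part 1 includes every $D$ with one root, whatever $G$ is. With error-free independence tests, the method of [1] then returns the equivalence class of $D$.

The uniform digits need not be added artificially. They arise, approximately, whenever continuous variables are recorded at a fine resolution.

**Corollary 3.** *Let $p$ be a probability density on $[0,1]^n$, and let $p_j$ be its histogram with $2^j$ equal cells on each axis. The following are equivalent.*

1. *$p$ obeys the marginal independences of $D$.*
2. *For large $j$, there are rectangular $Bel_j$ represented by $D$ with $d(Bel_j,p_j)\to0$.*
3. *$\rho(p_j,D)\to0$.*

*Proof.* Assume 1 and fix $\eta>0$. Choose $l\ge1$ such that $p_l$, spread uniformly over its cells, is within $\eta$ of $p$ in total variation. Obtain $P$ from $p_l$ by resampling each coordinate uniformly, independently and with probability $\eta/n$.

Then $P$ is strictly positive and obeys the marginal independences of $D$. For $k=2^{j-l}$, the law $P^{(k)}$ is within $2\eta$ of $p_j$. Since $\eta$ is arbitrary, Theorem 3 gives 2. Clearly 2 implies 3.

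If 1 fails, some $p_l$ violates a marginal independence of $D$. Apply Theorem 1 with $L=\emptyset$ and with $\varphi,\psi$ returning the cells of level $l$. This bounds $\rho(p_j,D)$ below by a positive constant for all $j\ge l$. ∎

By contrast, ordinary Bayesian networks on $D$ can approximate $p_j$ in this sense only if $p$ satisfies all the d-separations of $D$ [10].

## 7 When the Square-Root Law Fails

### 7.1 Slices of rank two

The rank condition in Theorem 2 cannot be dropped. For a chain of three nodes, every strictly positive $P$ can be classified.

**Theorem 4.** *Let $D$ be $1\to2\to3$, let $P$ be strictly positive, and let $r$ be the largest rank of a slice $P(\cdot,y_2,\cdot)$. Then*
$$\rho(P^{(k)},D)=\begin{cases}0&\text{if }r=1,\\ \Theta(k^{-1})&\text{if }r=2,\\ \Theta(k^{-1/2})&\text{if }r\ge3.\end{cases}$$

*Proof.* If $r=1$, then $P^{(k)}$ is itself Markov. By Corollary 1 and Theorem 2, only the upper bound for $r=2$ remains.

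Let $\Pi$ be a slice of rank two. Let $a$ be its vector of row sums, and $b$ its vector of column sums divided by their total. The rows and columns of $\Pi-ab^\top$ sum to zero, and its columns lie in the column space of $\Pi$. The zero-sum vectors in that space form a line. Hence $\Pi=ab^\top+uv^\top$ for non-zero vectors $u,v$ with zero sums.

Put $\alpha=\max_i(-u_i/a_i)>0$ and $\beta=\max_j(v_j/b_j)>0$. Positivity of $\Pi$ gives $\alpha\beta<1$. Then
$$h=\frac{(\alpha a+u)(\beta b-v)^\top}{1-\alpha\beta}\ge0,\qquad\Pi+h=\frac{(a+\beta u)(b-\alpha v)^\top}{1-\alpha\beta}.$$
For slices of rank one, put $h=0$.

Give each point with labels $y$ the mass $k^{-3}\big(P(y)-h(y)/(k-1)\big)$. Give each set $\{z_1\}\times(\{y_2\}\times\mathbb Z_k)\times\{z_3\}$ with labels $y$ the mass $k^{-2}h(y)/(k-1)$. For large $k$, this is an $O(1/k)$-blurring.

In Lemma 1, the fibre is a single point with uniform digits, and it is the same for all $w\in C$. Its labels have law proportional to $\Pi+h$ if $|C|=1$, and to $h$ if $|C|\ge2$. Both matrices have rank at most one, so $I(1,3|2)$ holds. ∎

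### 7.2 Non-negative conditionals

The effect depends on the admission of negative masses in the conditionals of [1].

**Theorem 5.** *Let $Bel$ be Markov for $D$. Suppose that, for every $i$, there is a belief function $Bel_i$ with non-negative masses such that $Bel^{\{i\}\cup\pi(i)}=Bel^{\pi(i)}\oplus Bel_i$. Then the lexicographically first element $\zeta$ of $R$ is distributed as a Bayesian network on $D$. Consequently, for every $p$ and every d-separation, $d(Bel,p)\ge\Delta_1/2$.*

*Proof.* Fix $i$ and write $\pi=\pi(i)$. Let $Z$ be a random set with law $Bel_i$, independent of $R^{[i-1]}$. Put $c=\Pr(R^\pi\cap Z^\pi\ne\emptyset)>0$. By (2), $R^{[i]}$ is distributed as the intersection of the cylinders over $R^{[i-1]}$ and $Z$, conditioned on being non-empty.

Projecting the assumed equation to $\pi$ gives
$$Q^\pi(C)=c^{-1}Q^\pi(C)\Pr(C\subseteq Z^\pi).$$
So $\Pr(C\subseteq Z^\pi)=c$ whenever $Q^\pi(C)>0$. Apply this to a focal set $B$ of $R^\pi$ and to each $z\in B$. The events $B\subseteq Z^\pi$ and $z\in Z^\pi$ are nested and have equal probability, so they agree almost surely.

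A non-empty intersection therefore projects onto all of $R^{[i-1]}$. Given $R^{[i-1]}$, the conditioning event is just $\zeta_\pi\in Z^\pi$, and $\zeta_i$ is the first element of the fibre of $Z$ above $\zeta_\pi$. Thus the law of $\zeta_i$ given $\zeta_1,\dots,\zeta_{i-1}$ depends only on $\zeta_\pi$.

The law of $\zeta$ is within $d(Bel,p)$ of $p$ in total variation. For a d-separation, the matrices of Section 4 formed from this law have rank at most one. Hence $\Delta_1\le2\,d(Bel,p)$. ∎

For $p=P^{(k)}$, this bound does not depend on $k$. So if $P$ violates a d-separation of $D$, then for large $k$ the networks of Theorems 2 and 3 have a node at which every conditional carries negative mass.

## 8 Summary and Outlook

The method of [1] recovers the dags that represent a belief function, and our results do not contradict this. They show how little such a dag says about the objects behind the records. As frames grow and imprecision vanishes, it constrains the underlying distribution only through its marginal independences. For strictly positive $P$, an imprecise fraction $O(k^{-1/2})$ can plant any dag compatible with those independences. For incomplete dags with one root, arbitrary focal sets and generic $P$ on at least three values per variable, the exact order is $k^{-s/2}$.

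The imprecision we construct is adversarial, since the set reported for one variable depends on the others. A causal guarantee for nearly precise data must therefore restrict the reporting mechanism, relate the imprecision to the frame sizes as in Theorem 1, or use a narrower model class such as that of Theorem 5.

Two exponents remain undetermined. We do not know whether rectangular records can attain $k^{-s/2}$ for every dag with one root when $s\ge2$. We also do not know the worst-case exponent for dags with several roots in which no single node separates two nodes with a common ancestor. The dependence of the constants on $P$ and $D$ has not been optimized.

## References

[1] M. A. Kłopotek. Dempsterian-Shaferian belief network from data. arXiv:1806.02373.

[2] P. Smets, R. Kennes. The transferable belief model. *Artificial Intelligence* 66 (1994), 191–234.

[3] D. Geiger, T. Verma, J. Pearl. Identifying independence in Bayesian networks. *Networks* 20 (1990), 507–534.

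[4] C. Meek. Strong completeness and faithfulness in Bayesian networks. *Proc. UAI* (1995), 411–418.

[5] P. P. Shenoy. Conditional independence in valuation-based systems. *Int. J. Approx. Reasoning* 10 (1994), 203–234.

[6] B. Ben Yaghlane, P. Smets, K. Mellouli. Belief function independence: II. The conditional case. *Int. J. Approx. Reasoning* 31 (2002), 31–75.

[7] J. Vejnarová. On conditional independence in evidence theory. *Proc. ISIPTA* (2009).

[8] A. Matuszewski, M. A. Kłopotek. Factorization of Dempster-Shafer belief functions based on data. arXiv:1812.06028.

[9] R. Jiroušek, V. Kratochvíl, P. P. Shenoy. On conditional belief functions in directed graphical models in the Dempster-Shafer theory. *Int. J. Approx. Reasoning* 160 (2023), 108976.

[10] S. Lauritzen. Total variation convergence preserves conditional independence. arXiv:2401.06177.

[11] R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48 (2020), 1514–1538.

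[12] S. W. Al-Safi, A. J. Short. Simulating all non-signalling correlations via classical or quantum theory with negative probabilities. arXiv:1301.2170.

[13] P. Becsi, M. J. Hoban. Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372.

[14] V. P. Leonov, A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4 (1959), 319–329.
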